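# Optimistic Actors with Independently Trained Critics Do Not Explore

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common exploration method trains several critics, each against its own temporal difference target, and updates one actor with their mean minus their standard deviation. The deep version of SOAR imitation learning works in this way. We prove that this design can need exponentially many episodes, even in a tabular MDP. The lower bound holds for every actor that never favors an action which is both costlier and less uncertain than another. It therefore covers all bonus scales, clipping thresholds and temperatures, including adaptive ones. The same critics give $\sqrt K$ regret when they share an optimistic target.

We complement this with a positive result. If the discriminator class is closed under the expert's dynamics, then $\widetilde O(\epsilon^{-2})$ episodes and unordered expert states suffice for imitation with general function approximation. The algorithm uses no critic and needs no structural assumption on the MDP.

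## 1 Introduction

Several deep reinforcement learning and imitation learning (IL) algorithms explore by showing the actor an optimistic summary of an ensemble of critics. Viel, Viano and Cevher [18] developed this idea into SOAR, aiming at a technique that is provably efficient and also runs with neural networks. However, the algorithm they analyze and the one they run with neural networks use optimism in different places.

- **Shared target.** In the tabular algorithm, the optimistic summary defines the value function that all critics back up.
- **Own targets.** In the deep algorithm, each critic evaluates the common actor against its own target. The optimistic summary enters only the actor loss.

The second design is attractive because it leaves critic training untouched. Moreover, the disagreement of the critics then measures a natural quantity: the uncertainty about the long-run cost of the current policy. To our knowledge, it was not known whether this design explores efficiently.

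We show that it does not. Suppose that an action leads at random to one of many states, and that in each of them the optimistic actor picks an uncertain dead end. The errors in these dead ends are independent, so they cancel in the average. The action therefore looks well understood, and the actor prefers a nearer dead end. Enlarging the bonus does not help, because it enlarges both sides of the comparison. The effect compounds with depth.

**Negative contribution.** We construct MDPs of size $\mathrm{polylog}(K)$ on which own-target optimism has regret $K/\mathrm{polylog}(K)$ over $K$ episodes. Theorem 3.2 treats randomly perturbed critics, starting from no data. Theorem 3.3 treats critics trained on disjoint data, as in SOAR, starting from a few samples each. Both hold for all tunings of the actor at once.

**Positive contribution.** These lower bounds keep the cost fixed, so the discriminator gives no guidance. Theorem 5.1 shows that with a rich enough discriminator class, state-only imitation needs just one random action per episode.

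## 2 Preliminaries and Notation

Sections 3 and 4 use finite acyclic MDPs with states $\mathcal S$ and actions $\mathcal A$. An episode starts at a fixed state and lasts at most $H$ steps. Each pair $x=(s,a)$ has a known cost $c(x)\in[0,1]$. It either leads to a state drawn from $P(\cdot|x)$ or ends the episode, in which case $P(\cdot|x)=0$. A state with one action is identified with its only pair.

**Regret.** Let $J(\pi)$ be the expected total cost of $\pi$, and let the expert $\pi_E$ be optimal. We define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(J(\pi^k)-J(\pi_E)\big).$$
The mixture of the policies played has suboptimality $\mathrm{Regret}(K)/K$. This is the IL problem in which the cost update always returns the true cost.

**Counts.** Before an episode, $N(x)$ and $N(x,s')$ denote the numbers of past visits and transitions, and $n(x)=N(x)+2$. We omit the episode index when it is clear. Standard deviations of vectors in $\mathbb R^L$ use the divisor $L$. The symbol $o(1)$ refers to $K\to\infty$.

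## 3 The Algorithm

Algorithm 1 is the tabular form of the own-target design. The actor and the critics are trained to convergence between episodes.

> **Algorithm 1: Optimistic actor with own-target critics**
>
> For $k=1,\dots,K$:
> 1. For each state $s$, successors first:
>    - Set $Q_\ell(s,a)=c(s,a)+\xi_\ell(s,a)+\widehat P_\ell V_\ell(s,a)$ for all $a$ and $\ell\in[L]$.
>    - Let $m(s,a)$ and $\sigma(s,a)$ be the mean and standard deviation of these values over $\ell$.
>    - Choose $\pi^k(\cdot|s)$ and set $V_\ell(s)=\langle\pi^k(\cdot|s),Q_\ell(s,\cdot)\rangle$.
> 2. Roll out $\pi^k$ and store the trajectory.

**The critic update.** We consider the two standard sources of diversity.

- *Perturbed critics* use the common kernel $\widehat P(s'|x)=N(x,s')/n(x)$, which has the optimistic shrinkage of [18]. The perturbations $\xi_\ell(x)\sim\mathcal N(0,1/n(x))$ are independent, as in randomized value functions [14, 16]. Let $\widehat d(y|x)$ be the probability of visiting $y$ from $x$ under $\widehat P$ and $\pi^k$, where missing mass ends the episode. We take the exact moments, corresponding to $L=\infty$:
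$$m(x)=\sum_y\widehat d(y|x)\,c(y),\qquad \sigma(x)^2=\sum_y\frac{\widehat d(y|x)^2}{n(y)}.\tag{1}$$
- *Split critics* have $\xi_\ell=0$, and $\widehat P_\ell$ is the empirical kernel of the $\ell$-th buffer. Episodes are dealt to the buffers in turn. Such critics cannot disagree before they have data, so each buffer starts with $n_0$ independent samples of every pair.

**The policy update.** The actor loss of SOAR is minimized by $\pi\propto\exp(-(m-\min\{\sigma,\bar\sigma\})/\tau)$, where $\bar\sigma$ is a clipping threshold and $\tau$ a temperature. We use only the following property of this rule.

**Definition 3.1 (Monotone learner).** Let $\kappa\ge1$. A learner is *$\kappa$-monotone* if, in every episode and state,
$$m(s,a)<m(s,b)\ \text{ and }\ \sigma(s,a)\ge\kappa\,\sigma(s,b)\quad\Longrightarrow\quad\pi^k(b|s)\le\pi^k(a|s).$$

Greedy, $\epsilon$-greedy and softmax play on $m-B(\sigma)$ are $1$-monotone for every nondecreasing function $B$. The function $B$ and the temperature may depend on the state, the episode and the entire history. Taking $\kappa>1$ also allows $\sigma$ to be replaced by any estimate in $[\sigma,\kappa\sigma]$.

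### 3.1 Lower bounds in the tabular case

**Theorem 3.2 (Main Result).** For every $\kappa\ge1$ there is $c_\kappa>0$ with the following property. For all large $K$, there is an MDP with at most two actions per state, $O(\log^4K)$ states and $H=O(\log K)$, on which every $\kappa$-monotone learner with perturbed critics satisfies
$$\mathrm{Regret}(K)\ge\frac{K}{3\log^9K}$$
with probability at least $c_\kappa$. The hidden constants depend only on $\kappa$.

**Theorem 3.3 (Split critics).** There are absolute constants $c_0,C>0$ with the following property. Let $K$ be large, $256\le n_0\le K$ and $C\log\log K\le L\le K$. There is an MDP with at most two actions per state and $O(\log^2K)$ states, on which every $1$-monotone learner with split critics satisfies
$$\mathrm{Regret}(K)\ge\frac{K}{2\sqrt{n_0L}}$$
with probability at least $c_0$. The same holds for a multiplicative weights actor that starts from the uniform policy and uses losses $m-B(\sigma)$ with $B$ nondecreasing.

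By Theorem 3.2, reaching accuracy $1/\mathrm{poly}(H)$ can take $e^{\Omega(H)}$ episodes. In Theorem 3.3, the error stays at the level $1/\sqrt{n_0L}$ of the initial samples. In contrast, the usual optimistic analysis [1] gives the following.

**Proposition 3.4 (Shared target).** Let the perturbed critics all back up $V(s)=\min_a\,(m-\beta\sigma)(s,a)$, and let the actor be greedy. For $\beta=H\sqrt{\log(2|\mathcal S||\mathcal A|K^2)}$, the expected regret is $\widetilde O\big(H^{5/2}|\mathcal S|\sqrt{|\mathcal A|K}\big)$ in every MDP.

**Remark 3.5.** The hard MDPs do not depend on the learner. The lower bounds therefore hold with unlimited expert data, and even if the actor is tuned with knowledge of $P$.

**Remark 3.6.** Theorem 3.2 also holds for $1$-monotone learners that use the empirical moments of $L\ge\log^{30}K$ perturbed critics (Appendix B.3). Very small split ensembles fail for a simpler reason, given at the end of Appendix B.4.

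## 4 Theoretical analysis

We prove Theorem 3.2. The idea is to use a counting argument from regret upper bounds in the opposite direction. An actor can be drawn past a layer only by uncertainty, or by an underestimated cost, behind that layer. Every passage uses up some of both, and the total supply is small.

### 4.1 The hard instance

Fix the constants
$$\Gamma=2\kappa^2+2,\qquad\rho=\frac{\Gamma+1/2}{\Gamma+1},\qquad\theta=\frac{(1-\rho)^3}{4},\qquad\omega=\frac1{24\kappa^2},\qquad\eta=\frac{\omega\theta}{4}.$$
With $\lambda=\log K$, let
$$D=\Big\lceil\frac{\lambda}{1-\rho}\Big\rceil,\qquad M=\lceil\lambda^3\rceil,\qquad R=\lceil\lambda^{18}\rceil,\qquad\varepsilon=R^{-1/2}.$$

The MDP has *hubs* $u_1,\dots,u_{D+1}$, each with one action, and starts at $u_1$.

- For $h\le D$, the hub $u_h$ leads uniformly to one of the $M$ *gates* of layer $h$.
- At such a gate, the action **go** leads to $u_{h+1}$. The action **stop** ends the episode at cost
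$$w_h=\frac12+\varepsilon+\frac{\varepsilon}{D+2-h}.$$
- The last hub $z=u_{D+1}$ leads with equal probability to two terminal states, with costs $0$ and $1$.

All other costs are zero, and $H=2D+2$. The expert always plays go and has cost $1/2$. Hence
$$J(\pi)-J(\pi_E)\ge\varepsilon\,\big(1-\mathbb P^\pi(\text{reach }z)\big).\tag{2}$$
We define $w_{D+1}=\frac12+2\varepsilon$ by the same formula. Writing $j=D+1-h$, the price of going one layer deeper is
$$p_h=w_{h+1}-w_h=\frac{\varepsilon}{j(j+1)}\ge\frac{\varepsilon}{2j^2}.$$

### 4.2 Proof of Theorem 3.2

Call a hub $u_h$ with $h\le D$ *young* if $N(u_h)<\lambda^7$. Before each episode, we assign two charges to every hub and every gate pair:
$$\phi(x)=\begin{cases}2/n(x)&x\text{ is a hub},\\ 2/(Mn(x))&x\text{ is a gate pair},\end{cases}$$
$$\chi(x)=\frac2{n(x)}+\mathbb 1\{x\text{ is a young hub}\}+\mathbb 1\{x=z\}\,\big(w_{D+1}-m(z)\big)_+ .$$
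The factor $1/M$ in $\phi$ expresses the cancellation of independent errors. Let $X_h^k$ and $Y_h^k$ be the expected sums of $\phi$ and $\chi$ along a trajectory of $\pi^k$ started at $u_{h+1}$ in the **true** MDP. Put
$$\Phi_h^k=X_h^k/M+Y_h^k/\sqrt R .$$

An episode *crosses* layer $h$ if it reaches $u_{h+1}$. Let $k^\star$ be the episode of the $R$-th visit to $z$, or $K$ if there is none. The next two lemmas hold for every learner and are proved in Appendix B.

**Lemma 4.1 (Limited supply).** For large $K$, the following hold together for all $h\le D$ with probability at least $c_\kappa$.

1. Whenever $u_h$ is not young, each of its gates has been visited at most $(1+1/D)N(u_h)/M$ times.
2. The sum of $\Phi_h^k$ over the episodes $k\le k^\star$ that cross layer $h$ is at most $3\eta$.
3. At all times, the number of crossings of layer $h$ made at a gate $g$ with $\pi^k(\mathrm{go}|g)\le1/2$ is at most $3\lambda$ plus twice the number of stops in that layer.
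4. The sum $\sum_{k\le K}\mathbb P^{\pi^k}(\text{reach }z)$ is at most $2\lambda$ plus twice the number of visits to $z$.

**Lemma 4.2 (What the critics report).** Under item 1 of Lemma 4.1, for every episode $k$ and every $h\le D$,
$$\sigma(u_{h+1})^2\le3X_h^k+9H(Y_h^k)^2,\qquad m(u_{h+1})\ge w_{h+1}-3Y_h^k .$$

Work on the event of Lemma 4.1, and suppose for a contradiction that $z$ is visited at least $R$ times. Let $T_h$ be the number of visits to $u_h$ in the first $k^\star$ episodes. Then
$$K\ge T_1\ge\dots\ge T_{D+1}=R,$$
and layer $h$ has $T_h-T_{h+1}$ stops. We divide its $T_{h+1}$ crossings into three groups. Below, $g$ is the gate used in the crossing, and stop and go denote its two pairs.

**Group 1: crossings with $\Phi_h^k\ge\omega/(T_h+j^2R)$.** By item 2, their number is at most
$$\frac{3\eta}{\omega}(T_h+j^2R)=\frac{3\theta}{4}(T_h+j^2R).$$

**Group 2: crossings with $n(\mathrm{go})<\max\{2\kappa^2n(\mathrm{stop}),\,8/p_h\}$.** Each crossing at $g$ increases $n(\mathrm{go})$ by one. So $g$ contributes at most $2\kappa^2n(\mathrm{stop})+8/p_h$ such crossings, where $n(\mathrm{stop})$ is taken after episode $k^\star$. Summing over gates gives at most
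$$2\kappa^2(T_h-T_{h+1})+M\big(4\kappa^2+16j^2\sqrt R\big).$$

**Group 3: all other crossings.** Here
$$X_h^k\le\frac{\omega M}{T_h},\qquad Y_h^k\le\frac{\omega\sqrt R}{T_h+j^2R}\le\min\Big\{\frac{\omega}{\sqrt{T_h}},\ 2\omega p_h\Big\}.$$
For large $K$ we have $H\le M$. Also, item 1 gives $n(\mathrm{stop})\le 2T_h/M+2\le3T_h/M$. By Lemma 4.2,
$$\sigma(u_{h+1})^2\le\frac{4\omega M}{T_h}\le\frac1{2\kappa^2n(\mathrm{stop})}.$$
Since the crossing is not in Group 2, equation (1) yields
$$\sigma(\mathrm{go})^2\le\frac1{n(\mathrm{go})}+\sigma(u_{h+1})^2\le\frac{1}{\kappa^2n(\mathrm{stop})}=\frac{\sigma(\mathrm{stop})^2}{\kappa^2}.\tag{3}$$
Similarly, using $m\le1$ and $6\omega\le1/4$,
$$m(\mathrm{go})\ge m(u_{h+1})-\frac2{n(\mathrm{go})}\ge w_{h+1}-\frac{p_h}4-\frac{p_h}4=m(\mathrm{stop})+\frac{p_h}2.\tag{4}$$
Monotonicity now forces $\pi^k(\mathrm{go}|g)\le1/2$. By item 3, this group has at most $2(T_h-T_{h+1})+3\lambda$ crossings.

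**Combining the groups.** The terms $M(4\kappa^2+16j^2\sqrt R)$ and $3\lambda$ are $o(1)\,j^2R$, uniformly in $j$. Thus, for large $K$,
$$T_{h+1}\le\theta(T_h+j^2R)+\Gamma(T_h-T_{h+1}).$$
Since $\theta\le1/2$, this implies $T_{h+1}\le\rho T_h+\theta j^2R$. Iterating,
$$R=T_{D+1}\le\rho^DK+\theta R\sum_{j\ge1}j^2\rho^{j-1}\le1+\frac{2\theta R}{(1-\rho)^3}=1+\frac R2,$$
which is a contradiction.

Therefore $z$ is visited fewer than $R$ times. Item 4 and (2) give
$$\mathrm{Regret}(K)\ge\varepsilon(K-2R-2\lambda)\ge\frac{K}{3\lambda^9}.\qquad\blacksquare$$

## 5 Imitation without critics for large state problems

We now let the discriminator guide the learner, in the data model of [18]. The MDP has a discount factor $\gamma$, an initial distribution $\nu_0$, finitely many actions and an arbitrary countable state space. The unknown cost $c_{\rm true}$ depends on the state, and $J(\pi)=\langle d^\pi,c_{\rm true}\rangle/(1-\gamma)$, where $d^\pi$ is the normalized state occupancy measure.

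The expert need not be optimal. The learner receives independent states from $d^{\pi_E}$, with no actions or time stamps. Their empirical distribution is $\widehat d_E$.

The learner has a finite class $\Pi$ of stationary policies containing $\pi_E$, and a finite class $\mathcal F$ of functions $\mathcal S\to[-1,1]$. Let $P_\pi$ be the state transition operator of $\pi$. As in [17], we assume closure under the expert's dynamics only:
$$c_{\rm true}\in\mathrm{conv}(\pm\mathcal F),\qquad P_{\pi_E}f\in\mathrm{conv}(\pm\mathcal F)\quad\text{for all }f\in\mathcal F.\tag{5}$$
In a tabular MDP, this holds with $\mathcal F=\{\pm1\}^{\mathcal S}$.

Write $\|v\|=\max_{f\in\mathcal F}|\langle v,f\rangle|$ and $\mathcal T_\pi\mu=(1-\gamma)\nu_0+\gamma P_\pi^\top\mu$. For a state distribution $\mu$, define the score
$$G_\mu(\pi)=\|\mathcal T_\pi\mu-\widehat d_E\|-\gamma\|\mu-\widehat d_E\| .$$
It tests whether a single step of $\pi$ brings $\mu$ closer to the demonstrations.

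When $\mu=d^{\bar\pi}$, the score can be estimated from episodes of $\bar\pi$. Start at $s_1\sim\nu_0$ and stop at a geometric time, so that the current state $s$ has law $\mu$. Play a uniform action $a$ and observe $s'$. Then
$$f(s)\qquad\text{and}\qquad(1-\gamma)f(s_1)+\gamma|\mathcal A|\,\pi(a|s)f(s')\tag{6}$$
are unbiased for $\langle\mu,f\rangle$ and $\langle\mathcal T_\pi\mu,f\rangle$.

> **Algorithm 2: Imitation by one-step tests**
>
> Let $I=\lceil\log_2\frac{9}{(1-\gamma)^2\epsilon}\rceil$, $\Lambda=\log\frac{8|\Pi|^2|\mathcal F|(I+1)}{\delta}$, $b_i=4^i\lceil32|\mathcal A|\Lambda\rceil$ and $W=\Pi$.
> 1. Start a phase with the policy $\bar\pi=|W|^{-1}\sum_{\pi\in W}\pi$, averaged state by state.
> 2. For $i=0,\dots,I$:
>    - Use $b_i$ episodes and (6) to form the plug-in estimate $\widehat G$ of $G_{d^{\bar\pi}}$.
>    - Let $W_i=\{\pi\in W:\widehat G(\pi)>2^{1-I}+2^{-i}\}$.
>    - If $|W_i|\ge4^{i-I}|W|/2$, remove $W_i$ from $W$ and return to step 1.
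> 3. Return $\bar\pi$.

**Theorem 5.1.** Assume (5), and let $\epsilon,\delta\in(0,1)$. Given $O\big(\frac{\log(4|\mathcal F|/\delta)}{(1-\gamma)^4\epsilon^2}\big)$ expert states, Algorithm 2 has the following guarantee with probability at least $1-\delta$. It stops after
$$O\Big(\frac{|\mathcal A|\,\Lambda\,\log(2|\Pi|)}{(1-\gamma)^4\epsilon^2}\Big)$$
episodes and returns a stationary policy with $J(\bar\pi)\le J(\pi_E)+\epsilon$.

*Proof.* Put $e=2^{-I}$. With at least $2\cdot4^I\log(4|\mathcal F|/\delta)$ expert states, Hoeffding's inequality gives $\|\widehat d_E-d^{\pi_E}\|\le e$ with probability at least $1-\delta/2$.

The variables in (6) have absolute value and second moment at most $|\mathcal A|$, and there are at most $|\Pi|$ phases. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every estimate at every level $i$ satisfies $|\widehat G-G|\le2^{-i}$. Assume both events.

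*The expert is never removed.* We have $\mathcal T_{\pi_E}d^{\pi_E}=d^{\pi_E}$. By (5), every $\mu$ therefore satisfies
$$\|\mathcal T_{\pi_E}\mu-d^{\pi_E}\|\le\gamma\|\mu-d^{\pi_E}\|.$$
Hence $G_\mu(\pi_E)\le2e$, and $\pi_E\notin W_i$.

*The output is accurate.* Let $\mu=d^{\bar\pi}$ in the last phase. The average of $\mathcal T_\pi\mu$ over $W$ is $\mathcal T_{\bar\pi}\mu=\mu$. By convexity, the average score is at least $(1-\gamma)\|\mu-\widehat d_E\|$.

On the other hand, all scores are at most $2$. For each $i$, the fraction of scores above $2e+2^{1-i}$ is less than $4^{i-I}/2$, since those policies lie in $W_i$. So the average score is at most
$$2e+2^{1-I}+\sum_{i=1}^I2^{2-i}\,\frac{4^{i-I}}2\le8e.$$
Thus $\|\mu-d^{\pi_E}\|\le9e/(1-\gamma)$. By (5), $J(\bar\pi)-J(\pi_E)\le9e/(1-\gamma)^2\le\epsilon$.

*The number of episodes.* A phase that ends with a removal at level $i$ uses at most $2\cdot4^{i-I}b_I$ episodes. It lowers $\log|W|$ by at least $4^{i-I}/2$. The total, including the last phase, is at most $b_I(4\log|\Pi|+2)$. $\blacksquare$

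## 6 Conclusions and Open Questions

Where optimism enters an actor critic method decides whether it explores. With a shared optimistic target, polynomially many episodes suffice. With optimism only in the actor loss, every monotone actor can need exponentially many. In state-only imitation, a closed discriminator class removes the need for either mechanism.

The lower bounds are worst-case statements, and their constants and logarithmic powers are not optimized. They concern tabular critics that are solved exactly, with no entropy term in the target. They do not question the empirical gains reported in [18].

**Open Questions.** We do not know whether the initial samples can be dropped from Theorem 3.3 for the whole class of monotone learners. Algorithm 2 enumerates $\Pi$, and it remains open to attain its rate with polynomially many supervised learning calls.

## A Related Works

**Ensembles with guarantees.** Optimism from disjoint batches was analyzed for bandits in [2] and applied to imitation in [18]. Cassel and Rosenberg [3] obtain minimax optimal tabular regret from a quantile of batch means. Randomized value iteration is also efficient [16], and it follows one perturbed model for a whole episode. These results do not analyze Algorithm 1.

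**Own and shared targets.** Ghasemipour, Gu and Nachum [7] identified the importance of this distinction and argued for own targets in offline pessimism. Our results point the other way for online optimism. The algorithms of [4] and [5] lie outside our model: the first uses a greedy target for each critic, and the second separates the behavior policy from the evaluated policy.

**Propagating uncertainty.** Osband and Van Roy [15] observed that additive bonuses exceed the true uncertainty when independent errors average out. The uncertainty Bellman equation [13] bounds the variance of a policy's value, and [11] computes that variance exactly. Theorem 3.2 shows that an optimistic actor can fail because this averaging is respected.

The closest negative results we know are [8] and [6]. The first shows that propagating uncertainty is insufficient when values are sampled independently across state-action pairs. The second shows that tree search with purely local count bonuses can be extremely slow. Our bounds cover optimistic choices, fully propagated variances and all adaptive monotone rules.

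**Theory for IL from states only.** Sun et al. [17] introduced one-step distribution matching under a closure assumption like (5), and Section 5 builds on their idea. Their algorithm needs a separate expert dataset for each time step. Theorem 5.1 needs only unordered states, and its averaging of surviving policies is a relative of the halving algorithm [10].

Earlier $\epsilon^{-2}$ guarantees for the discounted setting assume tabular or linear dynamics [12, 18], and [12] shows that this dependence on $\epsilon$ is optimal. The general function approximation bounds of [9, 19] use expert actions and depend on an eluder-type coefficient.

## B Omitted Proofs

### B.1 Proof of Lemma 4.1

**Item 1.** The successive draws at a hub are independent and uniform. After $t\ge\lambda^7$ draws, Chernoff's bound shows that a given gate violates the claim with probability at most $\exp(-t/(3MD^2))=e^{-\Omega(\lambda^2)}$. A union bound over gates and $t\le K$ gives failure probability $o(1)$.

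**Items 3 and 4.** Apply Lemma C.1(b) to each layer and Lemma C.1(a) to the visits to $z$, with $\delta=1/K$. The total failure probability is $o(1)$.

**Item 2.** Draw the outcomes of $z$ in advance. Let $Z_t$ be the number of outcomes with cost $1$ among the first $t$, minus $t/2$. When $N(z)=t$, the last term of $\chi(z)$ equals
$$\psi_t=\Big(2\varepsilon+\frac{1-Z_t}{t+2}\Big)_+ .$$
We first show that, with probability bounded away from zero,
$$\sum_{t<R}\psi_t\le\eta\sqrt R.\tag{7}$$
Let $t_0=\lceil\eta^2R/16\rceil$ and consider two events.

- The first is $\sum_{t<t_0}(-Z_t)_+/(t+2)\le\sqrt{t_0}$. Since $\mathbb E(-Z_t)_+\le\sqrt t/4$, Markov's inequality gives it probability at least $1/2$.
- The second is $Z_t\ge3\sqrt R$ for all $t_0\le t\le R$. By Kolmogorov's inequality, it has probability at least $\frac34\mathbb P(Z_{t_0}\ge4\sqrt R)$. This tends to a positive constant by the central limit theorem.

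Both events are increasing in the outcomes. By Harris' inequality, their intersection has probability at least the product of their probabilities. On the intersection, $\psi_t=0$ for $t_0\le t<R$, and for large $K$
$$\sum_{t<t_0}\psi_t\le2\varepsilon t_0+\log(t_0+1)+\sqrt{t_0}\le\eta\sqrt R.$$
This proves (7).

For any one pair, the sum of $1/n(x)$ over its visits is at most $\log(K+1)$. Hence the total of $\phi$ collected up to episode $k^\star$ is $O(D\lambda)=o(M)$. Under (7), the total of $\chi$ is at most
$$O(DM\lambda)+D\lceil\lambda^7\rceil+\eta\sqrt R=(\eta+o(1))\sqrt R .$$

Now fix $h$. Let $U_k$ be the amount of $\phi/M+\chi/\sqrt R$ collected in episode $k$ from $u_{h+1}$ onward, with $U_k=0$ if that hub is not reached. Then $0\le U_k=O(\lambda^{-2})$. Under (7), we also have $\sum_{k\le k^\star}U_k\le\eta+o(1)$.

Condition on the history up to the moment when episode $k$ crosses layer $h$ or ends. The conditional mean of $U_k$ is $\Phi_h^k$ if it crosses, and zero otherwise. Lemma C.1(a) with $\delta=1/K$ bounds the sum in item 2 by $2\eta+o(1)\le3\eta$.

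Apart from (7), all events used fail with total probability $o(1)$. $\blacksquare$

### B.2 Proof of Lemma 4.2

Let $d$ and $\widehat d$ be the visit probabilities from $u_{h+1}$ under $P$ and $\widehat P$. Let $u$ be the first young hub at or after $u_{h+1}$. Call a hub or gate pair *early* if it strictly precedes $u$. If there is no such $u$, all hubs and gate pairs are early.

By item 1, every early pair, and also $u$, satisfies
$$\widehat d\le(1+1/D)^Dd\le3d.$$
Every early gate pair also satisfies $\widehat d\le2/M$.

**Variance.** An early gate pair contributes at most $3d(x)\phi(x)$ to (1). An early hub contributes at most $\frac32d(x)\phi(x)$.

If there is no young hub, the two terminal states $y$ contribute
$$\widehat d(z)^2\sum_y\frac{N(y)^2}{n(z)^2\,n(y)}\le\frac{\widehat d(z)^2}{n(z)}\le\frac32d(z)\phi(z).$$
The total is then at most $3X_h^k$.

Otherwise, the pairs from $u$ onward have visit probabilities at most $\widehat d(u)$, with sum at most $H\widehat d(u)$. They contribute at most $H\widehat d(u)^2\le9H(Y_h^k)^2$, because $\chi(u)\ge1$.

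**Mean.** Run $\pi^k$ under $\widehat P$ from $u_{h+1}$ until one of the following occurs.

- It stops at an early gate. The cost is at least $w_{h+1}$.
- It reaches $z$. The remaining value is at least $w_{h+1}-(w_{D+1}-m(z))_+$.
- It reaches $u$. The remaining value is at least $0\ge w_{h+1}-1$.
- It is lost to missing mass at an early pair $x\ne z$. This has probability at most $2\widehat d(x)/n(x)$, and the value is $0\ge w_{h+1}-1$.

Taking expectations and using $\widehat d\le3d$ gives $m(u_{h+1})\ge w_{h+1}-3Y_h^k$. $\blacksquare$

### B.3 Finitely many perturbed critics

Write $Q_\ell(x)=m(x)+\langle v_x,g_\ell\rangle$. Here $\|v_x\|_2=\sigma(x)\le\sqrt H$, and the $g_\ell$ are independent standard Gaussian vectors of dimension $O(\lambda^4)$. They may be drawn once or redrawn in every episode.

Let $L\ge\lambda^{30}$. By standard Gaussian concentration, with probability $1-o(1)$, in every episode their sample mean has norm $O(\lambda^2/\sqrt L)$ and their sample covariance has spectrum in $[1/2,2]$. Then, for all policies at once:

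- empirical standard deviations are within a factor $\sqrt2$ of $\sigma$;
- empirical means are within $O(\lambda^{-12})$ of $m$.

Since $p_h=\Omega(\lambda^{-11})$, inequalities (3) and (4) with $\kappa=2$ still force $\pi^k(\mathrm{go}|g)\le1/2$. This was the only use of monotonicity. $\blacksquare$

### B.4 Proof of Theorem 3.3

Here $V(s)\in\mathbb R^L$ collects the values of all critics at $s$.

**Coins and latches.** A *coin* $(w,a)$ is a state that leads with equal probability to two terminal states with costs $w\pm a$. A *latch* with coin $y$ and target $u$ is a chain of $r$ gates. At each gate, stop leads to $y$ and go leads to the next gate, or to $u$ from the last one. Every critic knows these deterministic transitions from its initial samples.

Suppose that
$$\mathrm{mean}\,V(y)<\mathrm{mean}\,V(u),\qquad\mathrm{std}\,V(y)\ge\mathrm{std}\,V(u).\tag{8}$$
If the policy passes the latch with positive probability, then at every gate $Q(\mathrm{go})=(1-q)V(y)+qV(u)$ for some $q>0$. This vector has a larger mean than $Q(\mathrm{stop})=V(y)$. By convexity, its standard deviation is no larger.

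A $1$-monotone learner therefore passes the latch with probability at most $2^{-r}$. In particular, the value at its entrance is within $2^{-r}$ of $V(y)$ in every coordinate.

**The instance.** Let $\Delta=(n_0L)^{-1/2}$, $\nu=n_0^{-1/2}$, $D=\lceil4\log_2K\rceil$ and $r=2D$. For $0\le j\le D$, put
$$a_j=2^{-j-2},\qquad w_j=\frac12+\Delta\Big(3+67\sum_{i=j+1}^Dia_i\Big)\le\frac12+37\Delta .$$
For large $K$ we have $2^{-r}\le a_D\Delta/8$.

- The state $u_0$ is a coin $(1/2,1/32)$.
- For $j\ge1$, the state $u_j$ leads uniformly to one of $256$ latches. Each has its own coin $(w_j,a_j)$ and the target $u_{j-1}$.
- Episodes start in a latch with coin $y_\star=(1/2+\Delta,\Delta)$ and target $u_D$.

Only terminal states have nonzero cost. There are $O(Dr)$ states, and the expert reaches $u_0$ at expected cost $1/2$.

**The initial samples.** Initially, the $i$-th coin of level $j$ has value $w_j+a_j\nu\zeta_{j,i}$. Each coordinate of $\zeta_{j,i}$ is an independent sum of $n_0$ random signs, divided by $\sqrt{n_0}$. Define $\zeta_0$ in the same way for $u_0$.

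Let $Z_{j,\ell}=\sum_i\widehat P_\ell(i|u_j)\,\zeta_{j,i,\ell}$. These variables are independent across $\ell$, centered and $1$-subgaussian. Their variance is at most $1/256+1/n_0\le1/128$. We use four events.

(a) For all $j,i$, we have $\mathrm{std}\,\zeta_{j,i}\ge1/2$ and $\mathrm{std}\,Z_j\le1/8$, and also $\mathrm{std}\,\zeta_0\le2$. By Bernstein's inequality for the first two empirical moments, this fails with probability $O(D)e^{-\Omega(L)}$. That is $o(1)$ when $C$ is large enough.

(b) For all $j,i$, we have $|\mathrm{mean}\,\zeta_{j,i}|\le64j/\sqrt L$ and $|\mathrm{mean}\,Z_j|\le j/\sqrt L$. By Chebyshev's inequality, this fails with probability at most $(\frac1{16}+\frac1{128})\sum_jj^{-2}<\frac18$.

(c) When flips of $y_\star$ are dealt to the buffers in turn, the first four critics never all have the same empirical frequency. For each $t\ge n_0$, there are four patterns of their sample sizes with minimum $t$. For each pattern, agreement has probability at most $t^{-3/2}$. So this event fails with probability at most $8/\sqrt{n_0-1}<0.51$.

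(d) We have $\mathrm{mean}\,\zeta_0\ge1200/\sqrt L$. This is independent of (b) and (c). Its probability tends to a positive constant by the central limit theorem.

The four events hold together with probability bounded away from zero. Assume that they do.

**The inner latches.** As long as $u_D$ has not been visited, we claim that for every $j$,
$$\mathrm{mean}\,V(u_j)\ge w_j-(j+1)a_j\Delta,\qquad\mathrm{std}\,V(u_j)\le a_j\nu/4.\tag{9}$$
For $j=0$, this follows from (a) and (d). Assume it for $j-1$. Every coin of level $j$ has standard deviation at least $a_j\nu/2=a_{j-1}\nu/4$. Its mean is at most
$$w_j+64ja_j\Delta=w_{j-1}-3ja_j\Delta<w_{j-1}-ja_{j-1}\Delta .$$
So (8) holds for every latch of level $j$. Consequently, $V(u_j)$ is within $2^{-r}$ of $w_j+a_j\nu Z_j$ in every coordinate. Events (a) and (b) now give (9).

**The first latch.** The mean of $V(y_\star)$ is always at most $1/2+2\Delta$. By (9), this is less than the mean of $V(u_D)$.

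By (c), two critics have different frequencies at $y_\star$, and these frequencies have denominators at most $2K$. Hence
$$\mathrm{std}\,V(y_\star)\ge\frac{2\Delta}{(2K)^2\sqrt{2L}}\ge K^{-4}\ge\mathrm{std}\,V(u_D).$$
So (8) holds until $u_D$ is first visited. Outside an event of probability at most $K2^{-r}=o(1)$, that visit never occurs. Every policy played then has excess cost at least $(1-2^{-r})\Delta\ge\Delta/2$.

**Multiplicative weights.** We use induction on the episode. If go has probability in $(0,1/2]$ at every gate, then every latch is passed with probability at most $2^{-r}$. The computations above then give (8) for all latches. Thus go has the larger loss at every gate, and the update preserves the hypothesis. $\blacksquare$

**Smaller ensembles.** Take a single latch with coin $(3/4,0)$ whose target is a coin $(1/2,1/2)$. With probability $2^{-n_0L}$, every initial sample of the target has cost $1$. Then (8) holds with both standard deviations zero, and the regret is at least $K/5$ with conditional probability $1-o(1)$.

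### B.5 Proof of Proposition 3.4

With a shared target, $\sigma(x)=n(x)^{-1/2}$. The index is therefore $Q=c+\widehat PV-\beta n^{-1/2}$, and $|V|\le H(1+\beta)$.

Let $V^\star$ be the optimal value function. With probability $1-O(1/K)$, for all pairs and episodes,
$$\widehat PV^\star(x)\le PV^\star(x)+\beta\,n(x)^{-1/2},\qquad\|\widehat P(\cdot|x)-P(\cdot|x)\|_1=\widetilde O\big(\sqrt{|\mathcal S|/n(x)}\big).$$
The first inequality gives $V\le V^\star$ by backward induction. Telescoping along $\pi^k$ then gives
$$J(\pi^k)-J(\pi_E)\le\mathbb E^{\pi^k}\sum_{x\text{ visited}}\Big((P-\widehat P)V(x)+\frac{\beta}{\sqrt{n(x)}}\Big)\le\widetilde O\big(H^2\sqrt{|\mathcal S|}\big)\;\mathbb E^{\pi^k}\sum_{x\text{ visited}}\frac1{\sqrt{n(x)}}.$$
The sum of $n(x)^{-1/2}$ over all visits is at most $2\sqrt{|\mathcal S||\mathcal A|HK}$, which proves the claim. $\blacksquare$

## C Technical Lemmas

**Lemma C.1.** Let $U_1,U_2,\dots$ be adapted to a filtration, and let $\mu_k$ be the conditional mean of $U_k$ given the past. Each of the following holds for all $t$ simultaneously with probability at least $1-\delta$.

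(a) If $0\le U_k\le b$, then $\sum_{k\le t}\mu_k\le2\sum_{k\le t}U_k+2b\log(1/\delta)$.

(b) If $U_k\in\{0,1\}$ and $\mu_k\le1/2$, then $\sum_{k\le t}U_k\le2\sum_{k\le t}(1-U_k)+3\log(1/\delta)$.

*Proof.* For (a), the inequality $e^{-v}\le1-v/2$ on $[0,1]$ shows that $\exp\big(\sum_{k\le t}(\mu_k/2-U_k)/b\big)$ is a supermartingale. For (b), the process $(3/2)^{\sum_{k\le t}(3U_k-2)}$ is a supermartingale because $\frac12\cdot\frac32+\frac12\cdot\frac49<1$. Ville's inequality gives both claims. $\blacksquare$
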